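\documentclass[10pt,a4paper,oneside]{article}
\usepackage[english]{babel}
\usepackage{amsmath,latexsym}

\def\E{\mathop{\hbox{\rm E}}\nolimits}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent\textit{Proof}\ }{\hfill$\Box$\medskip}

\begin{document}

\title{Generalized Ulam's Game Gives the Exact Feedback\\
Capacity of Interactive Protocols with Long Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider $k\geq2$ processors on a binary channel with noiseless feedback.
All of them hear the same bits, and an adaptive adversary inverts a fraction
$\varepsilon$ of these bits.
This setting corresponds to Peczarski's generalization of Ulam's game.
For protocols with $n$ bits and $o(n)$ rounds we determine the best worst-case
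rate of error-resistant simulation exactly, for every $k$ and every
$\varepsilon$.
The formula is an interactive counterpart of the Berlekamp--Zigangirov curve.
Deterministic protocols achieve every smaller rate, and randomized protocols
with vanishing failure probability achieve no larger one.
Without any restriction on rounds we show that a positive rate is possible
exactly when $\varepsilon<1/(k+1)$, which settles Peczarski's conjecture.
We also show that with public coins the best rate is then
$1-2\sqrt{(k-1)\varepsilon}+O(\varepsilon\log\frac1\varepsilon)$
for fixed $k$ and $\varepsilon\to0$.
\end{abstract}

\section{Introduction}

Processors $P_1,\ldots,P_k$, where $k\geq2$, hold arguments $x_1,\ldots,x_k$,
and each of them wants to learn $f(x_1,\ldots,x_k)$.
They share one binary channel.
In every step one processor sends a bit, and the bits heard so far, together
with the public coins if there are any, determine the next sender.
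A maximal run of bits of one sender is a \emph{round}.

An adversary may invert a fraction $\varepsilon$ of all bits.
The channel has \emph{noiseless feedback}: all processors, the sender included,
hear the same bit.
The adversary knows the arguments, sees each bit before deciding whether to
invert it, and sees each public coin once it is tossed.
The processors may have private coins, but they share no secret.
Peczarski~\cite{Peczarski} described this situation by a generalization of
Ulam's game.
He conjectured that a constant fraction of errors costs only a constant factor
in communication.
Our aim is to find this factor.

Consider sequences of noiseless deterministic protocols in which the $n$-th
protocol sends at most $n$ bits.
A sequence has \emph{long messages} if the number of rounds is $o(n)$.
A rate $\rho>0$ is \emph{achievable} for a class of sequences if, for every
sequence in the class, the same functions can be computed on the noisy channel
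with $\lfloor n/\rho\rfloor$ bits and with worst-case failure probability
tending to $0$.
The \emph{capacity} of the class is the supremum of the achievable rates,
or $0$ if there are none.

Logarithms are binary and $H$ is the binary entropy function.
For $\lambda\geq3$ the equation
$$(1+\theta)^{\lambda-1}(1-\theta)=1$$
has exactly one root $\theta=\theta(\lambda)$ in $(0,1)$.
It grows continuously from $\theta(3)=(\sqrt5-1)/2$ towards $1$.
We put $c(\lambda)=\log(1+\theta(\lambda))$.
Our main result is that for $0<\varepsilon<1/(k+1)$ the capacity for long
messages equals
\begin{equation}\label{capacity}
R_k(\varepsilon)=\max_{\lambda\geq k+1}\;
c(\lambda)\left(1-\frac{k-1}{\lambda}\right)(1-\lambda\varepsilon).
\end{equation}

For a single sender the capacity was found by Berlekamp~\cite{Berlekamp} and
Zigangirov~\cite{Zigangirov}.
In our notation it is $\max_{\lambda\geq3}c(\lambda)(1-\lambda\varepsilon)$,
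which is the curve $1-H(\varepsilon)$ continued by its tangent through
$(\frac13,0)$.
For interactive communication Schulman~\cite{Schulman} showed that a positive
rate is possible, even without feedback.
Kol and Raz~\cite{KolRaz} and Haeupler~\cite{Haeupler} studied how fast the rate
tends to $1$ as $\varepsilon\to0$, and Pankratov~\cite{Pankratov} obtained the
rate $1-O(\sqrt\varepsilon)$ with feedback.
These bounds describe the loss of rate only up to a constant factor.
We know of no earlier exact formula for an interactive capacity against
adversarial bit inversions.

Three papers on two processors are closest to this one.
Efremenko, Gelles and Haeupler~\cite{EGH} proved that in our model a positive
rate is possible exactly for $\varepsilon<1/3$.
Gelles and Haeupler~\cite{GellesHaeupler} achieved the rate
$1-\Theta(H(\varepsilon))$, with feedback and randomness, for protocols in which
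the senders alternate after every bit.
Haeupler and Velingker~\cite{HaeuplerVelingker} achieved a rate of the same form
for long messages, without feedback, against an adversary who fixes the errors
in advance.
They observed a loss of order $\sqrt\varepsilon$ in schemes whose redundant bits
have fixed positions, and they suggested that this loss may be unavoidable
against an adaptive adversary.
Formula~(\ref{capacity}) confirms this for all protocols of our model, and it
gives the loss exactly.
In particular the rate of~\cite{GellesHaeupler} does not extend to arbitrary
orders of speaking.

The formula has a simple reading.
Think of $\lambda$ as the price of one error, measured in transmitted bits.
After deducting the price of the errors, one bit of a message costs
$1/c(\lambda)$.
Meanwhile each of the $k-1$ silent processors has to confirm its earlier
messages so often that forging the confirmations costs the adversary as much as
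the spoiled work is worth.
Hence the full cost $v$ of a bit satisfies $v=1/c+(k-1)v/\lambda$.
The price cannot be lower than $k+1$, because an error saved for the very end
costs that much.
Accordingly, for $\lambda\geq k+1$ and real $n,l\geq0$ we define
$$v(\lambda)=\frac{\lambda}{(\lambda-k+1)\,c(\lambda)},\qquad
V(n,l)=\inf_{\lambda\geq k+1}\bigl(v(\lambda)n+\lambda l\bigr).$$
The following lemma collects the properties of these functions which we need.

\begin{lemma}\label{Convex}
For $p=(1-\theta(\lambda))/2$ we have $1-H(p)=c(\lambda)(1-\lambda p)$.
For $l>0$ the infimum defining $V(n,l)$ is attained at a unique point
$\lambda(n,l)$, which is a continuous function of $n/l$.
Moreover $V(0,l)=(k+1)l$, and $V(n,l)\to n$ as $l\to0$, uniformly for
$0\leq n\leq1$.
\end{lemma}

\begin{proof}
We have $2-2p=2^c$ and $2p=2^{(1-\lambda)c}$.
For $0\leq y<\frac12$ Gibbs' inequality gives
$$1-H(y)\geq(1-y)\log(2-2p)+y\log(2p)=c(1-\lambda y),$$
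with equality for $y=p$.
Hence $1/c(\lambda)=\max_y(1-\lambda y)/(1-H(y))$ is positive, convex and
nonincreasing.
The function $\lambda/(\lambda-k+1)$ is positive, strictly convex and
decreasing.
Therefore their product $v$ is strictly convex.
It is also continuous, it is at least $1$, and it tends to $1$ as
$\lambda\to\infty$.
The remaining statements follow from these facts.
\end{proof}

\section{Search with Lies}\label{Search}

In this section Paul asks yes--no questions and Carole answers them, sometimes
falsely.
We describe three procedures for Paul.
Fix a real $\mu\geq3$ and an integer $T\geq1$.

\begin{definition}
The \emph{net cost} of a set of questions is their number minus $\mu$ times the
number of lies among their answers.
\end{definition}

In a \emph{probe} Paul repeats one question until ``yes'' leads by $1$ or ``no''
leads by $T$.
In the first case the probe is \emph{passed} and in the second it is
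\emph{refused}.

In a \emph{choice} Paul looks for one of three letters.
For each letter he counts the answers which contradict it.
He always asks whether the unknown letter is $y$, where $y$ is a letter with the
smallest count.
When the second smallest count exceeds the smallest by $T$, he stops and returns
the letter with the smallest count.

\begin{lemma}\label{Tests}
A passed probe has net cost at most $1$, and at most $1-\mu$ if its result is
false.
A refused probe or a choice has net cost at most $T+2$, and at most $T+2-\mu T$
if its result is false.
An interrupted probe or choice has net cost at most $T+2$.
\end{lemma}

\begin{proof}
Suppose that in a probe one answer was given $j$ times and the other $j+d$
times.
Among these $2j+d$ answers there are at least $j$ lies, and there are $j+d$ lies
if the leading answer is false.
This gives all claims about probes.

In a choice let $e_1\leq e_2\leq e_3$ be the sorted counts and let
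$d=e_2-e_1\leq T$.
A ``yes'' increases $e_2$ and $e_3$ by one.
A ``no'' increases only $e_1$ if $d>0$, and it leaves all counts within $1$ of
each other if $d=0$.
By induction $e_3\leq e_2+1$, and the number $j$ of answers ``yes'' is at least
$d-1$.
Hence the number of questions is
$$e_1+e_2+e_3-j\leq3e_1+d+2.$$
Carole has lied at least $e_1$ times, and at least $e_1+T$ times if the returned
letter is false.
\end{proof}

The third procedure is a \emph{search}.
Its object is either a word $z\in\{0,1\}^m$ or a special symbol $\bot$.
Paul wants to put $z$ on a short list quickly.
At the same time Carole should have to lie in half of the steps to conceal
$\bot$.
We use weights in the manner of Berlekamp~\cite{Berlekamp}, and we set aside
candidates which obstruct a good split, similarly to~\cite{EKS}.
The splits are biased like the steps of a random walk conditioned to stay
positive.

Fix $\lambda\geq3$, and let $\theta=\theta(\lambda)$, $c=c(\lambda)$ and
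$B=2^g-1$ for an integer $g\geq1$.
At first all $2^m$ words are \emph{alive} and have weight $1$.
The search consists of \emph{blocks} of $B$ \emph{steps}.
Each block starts with an empty list and with a counter $h=1$.
There are two kinds of steps.

\begin{itemize}
\item
If $h=1$, Paul makes a probe with the question ``is the object a word?''.
If it is passed, he multiplies all weights by $1+\theta$ and puts $h=2$.
This counts as a step with the result ``yes''.
A refused probe is not a step and changes nothing in the search.
\item
If $h\geq2$, let $W$ be the total weight of the alive words.
Let $S$ be the longest initial segment of them, in lexicographic order, of
weight at most $(\frac12+\frac1{2h\theta})W$.
Note that $h\theta>1$.
The next alive word, if there is one, is moved to the list and is no longer
alive.
Paul asks once whether the object is in $S$.
He multiplies the weights of the words which agree with the answer by
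$1+\theta$, and the other weights by $1-\theta$.
He increases $h$ by one after ``yes'' and decreases it by one after ``no''.
\end{itemize}

Each list has at most $B$ words.
Each step has net cost at most $1$, and a step with a false result has net cost
at most $1-\mu$.
We allow the object to change between blocks, but not within a block.

\begin{lemma}\label{Blocks}
(a) Suppose that the first $j$ blocks are complete, their object is a word $z$,
and $z$ is on none of their lists.
If $e$ of their steps have false results, then $j(cB-g)\leq m+\lambda ce$.

(b) If the object of a block is $\bot$, then its first $\tau$ steps have net
cost at most $\tau(1-\mu/2)$.
\end{lemma}

\begin{proof}
In a step with $h\geq2$ the alive words left outside $S$ have weight at most
$(\frac12-\frac1{2h\theta})W$.
So the new total weight is at most $(1+1/h)W$ after ``yes'' and at most
$(1-1/h)W$ after ``no''.
In a step with $h=1$ it is at most $2W$.
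Therefore $W/h$ does not increase within a block, and a block multiplies $W$ by
at most $B+1=2^g$.
The word $z$ is alive after $j$ blocks, and its weight is
$(1+\theta)^{jB-e}(1-\theta)^e=2^{c(jB-\lambda e)}$.
This is at most $2^{m+jg}$, which gives (a).

Since $h$ never falls below its initial value, at least half of the first $\tau$
steps have the result ``yes''.
For the object $\bot$ all these results are false.
This gives (b).
\end{proof}

\section{Generalized Ulam's Game}

We recall the game ${\cal G}\left<f,q,l\right>$ from~\cite{Peczarski}.
Carole holds arguments $x_1,\ldots,x_k$ of a function $f$.
Paul may ask $q$ yes--no questions, each about a single argument, and Carole may
lie $l$ times.
Paul wins if the answers determine the value of $f$.
A winning strategy is a protocol for our channel.
The answer to a question about $x_i$ is sent by $P_i$, and a lie is an inverted
bit.

\begin{definition}
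A \emph{strategy tree} for $f$ is a binary tree with a question about one
argument in each internal node, such that the true answers always lead to a leaf
labeled with the value of $f$.
It has \emph{at most $r$ rounds} if every path splits into at most $r$ runs of
questions about one argument.
It is \emph{semi-static} if the argument asked about depends only on the depth.
\end{definition}

Thus a strategy tree is the same as a noiseless protocol.
We prove three theorems, in which $k\geq2$ is fixed.
The first two match each other.

\begin{theorem}\label{Upper}
For every $\lambda\geq k+1$ and $\delta>0$ there is a constant
$C=C(k,\lambda,\delta)$ with the following property.
If $f$ has a strategy tree of depth at most $n$ with at most $r$ rounds, then
Paul has a winning strategy in ${\cal G}\left<f,q,l\right>$ whenever
$$q\geq(1+\delta)\bigl(v(\lambda)n+\lambda l\bigr)+Cr.$$
\end{theorem}

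\begin{theorem}\label{Lower}
For every $\alpha>0$ and $\delta>0$ there are constants $r$ and $\pi>0$ with the
following property.
For every sufficiently large $n$ there is a function $f$ which has a semi-static
strategy tree of depth at most $n$ with at most $r$ rounds, and for which every
randomized protocol with at most $(V(1,\alpha)-\delta)n$ bits fails with
probability at least $\pi$, on some input and against some adversary inverting
at most $\alpha n$ bits.
\end{theorem}

\begin{theorem}\label{Many}
Let $0<\alpha\leq\frac12$.
Every function with a strategy tree of depth at most $n$ has a protocol with
public coins which sends at most
$$\left(1+2\sqrt{(k-1)\alpha}+O\bigl(\alpha\log\tfrac1\alpha\bigr)\right)n$$
bits, and whose failure probability against $\alpha n$ inversions tends to $0$
as $n\to\infty$.
The implicit constant depends only on $k$.
\end{theorem}

\begin{corollary}\label{Main}
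(a) For $0<\varepsilon<1/(k+1)$ the capacity for long messages is
$R_k(\varepsilon)$.
Every smaller rate is achieved by deterministic protocols.

(b) The capacity for all protocols is positive if and only if
$\varepsilon<1/(k+1)$.
In this range deterministic protocols achieve a positive rate.

(c) With public coins the capacity for all protocols is
$1-2\sqrt{(k-1)\varepsilon}+O(\varepsilon\log\frac1\varepsilon)$ as
$\varepsilon\to0$.
\end{corollary}

\begin{proof}
We have $R_k(\varepsilon)=\max_\lambda(1-\lambda\varepsilon)/v(\lambda)$.
If $\rho<R_k(\varepsilon)$, then $v(\lambda)\rho+\lambda\varepsilon<1$ for some
$\lambda$, and Theorem~\ref{Upper} with $r=o(n)$ shows that $\rho$ is
achievable.
If $\rho>R_k(\varepsilon)$, then $V(\rho,\varepsilon)>1$.
Hence $V(1,\alpha)>1/\rho$ for some $\alpha<\varepsilon/\rho$, and
Theorem~\ref{Lower} excludes $\rho$.
This proves (a).

For $\varepsilon<1/(k+1)$ Theorem~\ref{Upper} with $\lambda=k+1$, $r=n$ and a
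small $\delta$ gives a positive rate.
For $\varepsilon\geq1/(k+1)$ and any $\rho>0$ we have
$V(\rho,\varepsilon)\geq\rho+(k+1)\varepsilon>1$, so $\rho$ is excluded as
before.
This proves (b).

Since $c\leq1$, formula~(\ref{capacity}) gives
$R_k(\varepsilon)\leq(1-\sqrt{(k-1)\varepsilon})^2$.
This is the upper bound in (c).
For the lower bound use Theorem~\ref{Many} with
$\alpha=\varepsilon(1+3\sqrt{(k-1)\varepsilon})$.
For small $\varepsilon$ the protocol sends at most $\alpha n/\varepsilon$ bits,
so it withstands the fraction $\varepsilon$.
\end{proof}

Part (b) settles Conjecture~1 of~\cite{Peczarski}.
For functions of $k$ arguments the conjecture holds with the threshold
$\varepsilon_g=1/(k+1)$ and with no larger one.
Consequently no threshold works for all $k$ at once.

The next three subsections contain the proofs of the theorems.

\subsection{Converting Strategy Tree into Lie-Proof Strategy}

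We prove Theorem~\ref{Upper}.
We may assume that $f$ is not constant, so $r\geq1$.
Paul learns long pieces of the true path by searches.
He learns the places of these pieces on the lists by a slow procedure with back
steps, which is a $k$-argument version of the rewinding scheme of~\cite{EGH}.
He never discards the state of a search.

\paragraph{Parameters.}
Take $\eta>0$ with $(1+\eta)(1+2\eta)\leq1+\delta$ and put
$$\mu=(1+\eta)\lambda,\qquad\kappa=\frac1{\lambda-k+1}\leq\frac12.$$
Choose $T$ so that $D=T+2k$ satisfies $(k+1)D\leq\mu T$.
Then choose $g$ so that $B=2^g-1$ satisfies $c-g/B\geq c/(1+\eta)$ and
$kgD\leq\eta B$.
Finally take an integer $m\geq B/\eta$ and put
$$M=B+(1+\eta)m/c\leq(1+2\eta)m/c.$$

Cut every round of the strategy tree into pieces of $m$ questions, and complete
its last piece with dummy questions.
We obtain a $2^m$-ary tree with at most $A=n/m+r$ internal nodes on each path.
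Each internal node $s$ has an index $i(s)$ and a word $z(s)\in\{0,1\}^m$ of true
answers, which depends only on $x_{i(s)}$.
We write $sz$ for the son of $s$ corresponding to a word $z$.
Each internal node $s$ has its own search, whose $j$-th block is denoted by
$(s,j)$.

\paragraph{Addresses.}
During the game blocks and leaves receive \emph{addresses}, which are binary
words.
In any word the positions congruent to $i$ modulo $k$ belong to the index $i$.
The first block of the root has the empty address.
Suppose that a block $(s,j)$ with address $w$ has been completed.
For $0\leq y\leq B$ let $[y]$ be the word of length $kg$ which has the $g$
binary digits of $y$ in the positions of $i(s)$, and zeros elsewhere.
Then $w[0]$ becomes the address of $(s,j+1)$.
If $z$ is the $y$-th word on the list of $(s,j)$, then $w[y]$ becomes the
address of $(sz,1)$, or of $sz$ if this is a leaf.

We declare that the \emph{correct} $kg$ bits after $w$ are $[y]$, where $y$ is
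the place of $z(s)$ on this list, or $y=0$ if $z(s)$ is not on it.
In positions not covered by this rule the correct bit is $0$.
An index $i$ is \emph{wrong at} a word if one of its positions in this word
holds an incorrect bit, and otherwise it is \emph{right}.
Paul will extend the address of a block only after completing that block.
So for the words which he visits these notions are well defined and never
change.
Whether $i$ is right, and which bit is correct in a position of $i$, depend only
on $x_i$.

\paragraph{The strategy.}
Paul keeps a current word $w$, which is initially empty.
To \emph{go back} means to delete the last $k$ bits of $w$, or all bits if there
are fewer.
He repeats the following.

\begin{enumerate}
\item
Suppose that $w$ is the address of an incomplete block $(s,j)$.
Then Paul continues this block.
Its object is $z(s)$ if $i(s)$ is right at $w$, and $\bot$ otherwise.
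A \emph{poll} consists of $k-1$ passed probes ``is $i$ right at $w$?'', one for
each $i\neq i(s)$.
Before the $t$-th step of the search of $s$, counted over all its blocks, Paul
brings the number of polls made for $s$ up to $\lceil\kappa\min(t,M)\rceil$.
Whenever a probe in a poll or in the search is refused, he goes back.
He remembers the state of the search and of the polls, and he resumes from it if
he returns to this address.
\item
Otherwise let $i$ be the owner of the position following $w$.
Paul makes a choice among $0$, $1$ and ``back''.
The true letter is ``back'' if $i$ is wrong at $w$, and otherwise it is the
correct next bit.
According to the result he appends a bit or goes back.
\end{enumerate}

Each question concerns a single argument.
After $q$ questions Paul stops.
If $w$ begins with the address of a leaf, he announces the label of this leaf.
Assume that Carole has lied at most $l$ times.
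We show that $w$ begins with the address of the true leaf.

\paragraph{Cost of moves.}
A \emph{move} is a completed choice or a refused probe.
Let $K$ be the number of moves and $K'$ the number of moves with a false result.
Let $G$ be the length of the longest prefix of $w$ whose bits are all correct,
and put
$$b=\lceil(|w|-G)/k\rceil,\qquad\Phi=|w|-(k+1)b\leq G.$$
No move decreases $\Phi$ by more than $k$.
A true move back happens only when $b>0$.
It decreases $b$ by one, so it increases $\Phi$.
Now consider a true move which appends a bit.
If $b=0$, then $b$ remains $0$.
If $b>0$, then the owner of position $G+1$ is wrong, so it is not the owner of
the new position.
Then $|w|-G$ was not divisible by $k$, and again $b$ does not change.
Hence every true move increases $\Phi$ by at least $1$.
At the end we have $(K-K')-kK'\leq\Phi$, and therefore
\begin{equation}\label{moves}
K\leq G+(k+1)K'.
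\end{equation}

\paragraph{Cost of a node.}
Let $s$ be a node whose first address, that of $(s,1)$, has been visited.
Let $\tau$ be the number of steps made in its search.
The visited blocks of $s$ at whose addresses $i(s)$ is right are the first
$J(s)$ blocks, for some $J(s)\geq0$.
Let $e(s)$ be the number of false steps in them.
The word $z(s)$ is on none of the first $J(s)-1$ lists, so
Lemma~\ref{Blocks}(a) gives
\begin{equation}\label{length}
J(s)B\leq M+\mu e(s).
\end{equation}
Therefore the steps of these blocks have net cost at most $\min(\tau,M)$.
The later blocks have the object $\bot$.
By Lemma~\ref{Blocks}(b) and $\mu\geq k+1$, the net cost of their steps is at
most $-(k-1)/2$ times the number of these steps.

Put $u=\kappa\min(\tau,M)$.
At least $u$ polls have been completed for $s$, and at most $u+2$ have been
begun.
An index $i\neq i(s)$ is either right at all addresses of blocks of $s$ or wrong
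at all of them.
We bound the joint net cost of the steps of $s$ and of the passed probes in its
polls.
There are three cases.

\begin{itemize}
\item
Some $i\neq i(s)$ is wrong at the first address of $s$.
Then every completed poll contains a false probe, and the net cost is at most
$$u/\kappa+(k-1)(u+2)-\mu u=(\lambda-\mu)u+2(k-1)\leq2(k-1).$$
\item
The index $i(s)$ is wrong there.
Then $J(s)=0$, and since $u\leq\tau/2$ the net cost is at most
$$-(k-1)\tau/2+(k-1)(u+2)\leq2(k-1).$$
\item
All indices are right there.
Then $s$ lies on the true path, and the net cost is at most
$$u/\kappa+(k-1)(u+2)\leq\lambda\kappa M+2(k-1).$$
\end{itemize}

\paragraph{Total cost.}
Each question belongs to a move, to a step, to a passed probe of a poll, or to
the one procedure interrupted at the end.
At most $K+1$ nodes have been visited, and at most $A$ of them fall under the
third case.
By Lemma~\ref{Tests}, inequality~(\ref{moves}) and the choice of $T$ we get
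\begin{equation}\label{total}
q-\mu l\leq(K+1)D-\mu TK'+\lambda\kappa AM\leq(G+1)D+\lambda\kappa AM.
\end{equation}

Suppose that the correct prefix of $w$ does not begin with the address of a
leaf.
Then its prefixes of lengths $0,kg,2kg,\ldots$ are visited addresses of blocks,
and all indices are right at them.
Summing~(\ref{length}) over the visited nodes of the true path we obtain
$$G+1\leq kg\sum_sJ(s)\leq\frac{kg}B(AM+\mu l)\leq\frac\eta D(AM+\mu l).$$
Together with~(\ref{total}) and $\lambda\kappa/c=v(\lambda)$ this gives
$$q\leq(1+\eta)(\mu l+\lambda\kappa AM)\leq
(1+\delta)\bigl(\lambda l+v(\lambda)(n+mr)\bigr).$$
For $C=(1+\delta)v(\lambda)m+1$ this contradicts the assumption on $q$.
Hence $w$ begins with an address of a leaf in which all bits are correct, and
this is the true leaf.
Theorem~\ref{Upper} is proved.

\subsection{Constructing Hard Function}

We prove Theorem~\ref{Lower}.
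In the hard function $P_1$ sends long messages, and before each of them any
other processor may cast a veto.
Carole hides the vetoes.
If Paul asks few questions about some argument, then a hidden veto is cheap for
her and it makes his work on the long message useless.

Let $m$ be large and let $d=\lceil\sqrt m\rceil$.
We define functions $f_{N,t}$, where $N$ counts the remaining long messages and
$t$ counts the remaining stages.
If $N=0$ or $t=0$, then each argument is one bit and $f_{N,t}$ returns all $k$
bits.
Otherwise the argument $x_i$ consists of the following parts, which can be
chosen independently:

\begin{itemize}
\item a flag $F_i\in\{0,1\}$, if $i\geq2$;
\item a message $z_i$, which has $m$ bits for $i=1$ and $d$ bits for $i\geq2$;
\item a word $\sigma_i(j,z)\in\{0,1\}^d$ for every index $j$ and every possible
message $z$ of $P_j$;
\item an $i$-th argument $x_i(j,z,\sigma)$ of $f_{N',t-1}$ for all such $j,z$
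and every $\sigma\in\{0,1\}^d$, where $N'=N-1$ if $j=1$, and $N'=N$ otherwise.
\end{itemize}

To evaluate $f_{N,t}$, let $j$ be the least index with $F_j=1$, or $j=1$ if the
vector $F$ of flags is zero.
Let $j'=2$ if $j=1$, and $j'=1$ otherwise.
Put $z=z_j$ and $\sigma=\sigma_{j'}(j,z)$.
The value is $(j,z,\sigma)$ followed by the value of $f_{N',t-1}$ on the
\emph{next arguments} $x_i(j,z,\sigma)$.

This function has the following semi-static strategy tree.
A short slot consists of one question for each flag, $d$ questions about each of
$x_2,\ldots,x_k$, and $d$ questions about $x_1$.
Take $t$ short slots, then $m$ questions about $x_1$ and $d$ questions about
$x_2$.
Repeat this $N$ times, and finish with one question about each argument.
Places which are not needed hold dummy questions.
For fixed $N$ and $t$ the depth is $Nm+O(\sqrt m)$ and the number of rounds is
bounded.

For the induction we need a slightly more general game.
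A \emph{fair input} is a tuple of independent finite random variables
$\xi_1,\ldots,\xi_k$, where $\xi_i$ consists of a uniformly distributed argument
$x_i$ and of arbitrary additional data.
A question may be any yes--no question about one $\xi_i$.
At the end each $P_i$ announces a value, which depends on $\xi_i$ and on the
answers.
The strategy \emph{fails} if one of these values differs from the value of $f$.

\begin{definition}
Carole \emph{wins $(f,q,l)$ with probability $\pi$} if for every fair input she
has a randomized rule of answering, which does not depend on the strategy, with
the following property.
For every deterministic strategy with at most $q$ questions, with probability at
least $\pi$ she lies at most $l$ times and the strategy fails.
\end{definition}

Such a rule defeats randomized protocols too.
We include the private coins in the $\xi_i$, we average over the public coins,
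and we let Carole stop lying after $l$ lies.
The rules below use the actual value of $\xi_i$ only through $x_i$ and the true
answers, so she need not see the private coins.

\begin{lemma}\label{End}
If $N=0$ or $t=0$, and if $q\leq(k+1)l$, then Carole wins $(f_{N,t},q,l)$ with
probability $2^{-k}$.
\end{lemma}

\begin{proof}
For each $i$ Carole prepares $\xi_i^0$ and $\xi_i^1$, distributed as $\xi_i$
given $x_i=0$ and given $x_i=1$.
She takes $\xi_i^{x_i}=\xi_i$ and draws the other one independently.
These $2k$ variables are independent of $x=(x_1,\ldots,x_k)$.
She answers according to the $\xi_i^0$, with one exception.
Once every index has received $l$ questions, she answers further questions about
the index $j$ which was the last to do so according to $\xi_j^1$.

If this moment never comes, let $j$ be an index with fewer than $l$ questions.
If it comes, then at most $q-kl\leq l$ questions remain.
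For $l=0$ there are no questions and we take any $j$.
Now fix the $2k$ variables, and hence the answers and $j$.
In every case both $x=0$ and the $j$-th unit vector require at most $l$ lies.
Each of them has conditional probability $2^{-k}$, and a processor other than
$P_j$ announces the same value for both.
\end{proof}

The next lemma is the usual round elimination estimate,
compare~\cite{NisanWigderson}.
\emph{Distance} means total variation distance.
We say that a variable $J$ is \emph{predicted} by $W$ if its actual value has
conditional probability greater than $m^{-3}$ given $W$.
For each value of $W$ there are at most $m^3$ such values of $J$.

\begin{lemma}\label{Dilute}
Let the variables $Z_y$ be independent and uniform, let $W$ take at most $2^L$
values, and let a random index $J$ be independent of $(Z_y)_y$ given $W$.
If $J$ is predicted by $W$ with probability $\beta$, then the expected distance
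of the law of $Z_J$ given $(W,J)$ from the uniform law is at most
$\beta+\sqrt{L/m^3}$.
\end{lemma}

\begin{proof}
Let $\Delta(y,W)$ be the distance of the law of $Z_y$ given $W$ from the uniform
law.
Conditioning also on $J=y$ does not change this law.
By Pinsker's inequality and by independence,
$$\sum_y\E\Delta(y,W)^2\leq\sum_yI(Z_y;W)\leq L.$$
So the outcomes in which $J$ is not predicted contribute at most $L/m^3$ to
$\E\Delta(J,W)^2$.
By the Cauchy--Schwarz inequality they contribute at most $\sqrt{L/m^3}$ to
$\E\Delta(J,W)$.
The other outcomes contribute at most $\beta$.
\end{proof}

We now describe one \emph{stage} of Carole's play for $N,t\geq1$.
It has a parameter $p\in\{0\}\cup[p_0,\frac15]$, where $p_0>0$ is a constant.
Put
$$a=\left\lfloor\frac{m-m^{0.9}}{1-H(p)}\right\rfloor.$$
The stage ends with the $a$-th question about $\xi_1$.
Carole inverts each answer about $\xi_1$ independently with probability $p$.
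By Chebyshev's inequality the number of inversions is within $m^{0.6}$ of $pa$
with probability $1-o(1)$.
For $i\geq2$ she answers according to a variable $\xi_i'$.
If $F_i=0$ then $\xi_i'=\xi_i$.
Otherwise $\xi_i'$ is drawn independently from the law of $\xi_i$ given $F_i=0$.
Let $W$ be the sequence of answers in the stage.

\begin{lemma}\label{Stage}
Suppose that a deterministic strategy always completes the stage within $O(m)$
questions.
Then $W$ is independent of $F$.
Given $(W,F,z,\sigma)$, the variables $\xi_i$ are independent, and the law of
each next argument has expected distance $o(1)$ from the uniform law.
The bound $o(1)$ is uniform in $p$, in the fair input and in the strategy.
\end{lemma}

\begin{proof}
The variables $\xi_1,\xi_2',\ldots,\xi_k'$ and the inversions determine $W$, and
together they are independent of $F$.
This is the first claim.
From now on we condition on a value of $F$, which fixes $j$ and $j'$.
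The $k$ pairs formed by $\xi_1$ with the inversions, and by $\xi_i$ with
$\xi_i'$, are independent.
Prescribing a value of $W$, of $(W,z)$ or of $(W,z,\sigma)$ imposes a separate
condition on each pair.
So the pairs stay independent under each of these conditionings.

We claim that $z$ is predicted by $W$ with probability $o(1)$.
If $j\neq1$, then $z$ is independent of $W$ and uniform on $2^d>m^3$ values.
Let $j=1$, and let $\Lambda(W)$ be the set of predicted values.
Fix $\xi_2,\ldots,\xi_k$.
Then $W$ is determined by the $a$ answers about $\xi_1$.
These answers and $\xi_1$ determine the pattern of inversions.
A pattern with at least $pa-m^{0.6}$ inversions has probability at most
$2^{-aH(p)+O(m^{0.6})}$.
Summing over the $2^a$ sequences of answers we get
$$\Pr\bigl(z\in\Lambda(W)\bigr)\leq
o(1)+2^a\cdot m^32^{-m}\cdot2^{-aH(p)+O(m^{0.6})}=o(1).$$

For $i\neq j$ apply Lemma~\ref{Dilute} with $J=z$ and $L=O(m)$, where $Z_y$
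consists of $\sigma_i(j,y)$ and all the arguments $x_i(j,y,\cdot)$.
It shows that, given $(W,z)$, the variable $Z_z$ is at expected distance $o(1)$
from uniform.
For $i\notin\{j,j'\}$ this proves the assertion, because conditioning on
$\sigma$ does not affect $\xi_i$.
For $i=j'$ it shows that the pair formed by $\sigma$ and the next argument is at
expected distance $o(1)$ from uniform.
Conditioning on $\sigma$ at most doubles this expected distance, so the
assertion holds for $j'$.
It also follows that $\sigma$ is predicted by $(W,z)$ with probability at most
$m^32^{-d}+o(1)$.

It remains to treat $i=j$.
The variables $Z_y=x_j(j,z_j,y)$, for $y\in\{0,1\}^d$, are independent and
uniform.
Given $(W,z)$, they are independent of $\sigma$.
We finish by applying Lemma~\ref{Dilute} to them, with $J=\sigma$ and with
$(W,z)$ in place of $W$.
\end{proof}

Now we join the stages.
Fix $0<\eta<\alpha$ and let
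$$\omega=\sup\{V(x,y)-x:\ 0\leq x\leq1,\ 0\leq y\leq\eta\}.$$
By Lemma~\ref{Convex} we have $\omega\to0$ as $\eta\to0$.
Take an integer $N_0\geq4/\eta$, and put $n_0=N_0m$ and
$t_0=\lceil2V(1,\alpha)N_0\rceil$.
We choose $N_0$ so large that
\begin{equation}\label{smooth}
V(Nm,l)-V(N'm,l-e)\leq v(\lambda)(N-N')m+\lambda e+\eta m
\end{equation}
whenever $1\leq N\leq N_0$, $N'\in\{N-1,N\}$, $\eta n_0\leq l\leq\alpha n_0$,
$0\leq e\leq2m$ and $\lambda=\lambda(Nm,l)$.
This is possible independently of $m$.
Indeed, with $\lambda(N'm,l-e)$ in place of $\lambda$ the inequality holds by
the definition of $V$, even without the term $\eta m$.
Moreover $\lambda(x,y)$ and $v(\lambda(x,y))$ are uniformly continuous on
$[0,1]\times[\eta/2,\alpha]$.
Define
$$U(N,l)=\begin{cases}
V(Nm,l)-\omega n_0&\text{if }l\geq\eta n_0,\\
Nm&\text{if }l<\eta n_0.
\end{cases}$$
In both cases $U(N,l)\geq V(Nm,l)-\omega n_0$.

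\begin{lemma}\label{Induction}
Let $m$ be sufficiently large, and let $N\leq N_0$, $t\leq t_0$ and
$l\leq\alpha n_0$ be nonnegative integers.
If $q\leq tm/2$ and $q\leq\max(0,U(N,l)-2\eta tm)$, then Carole wins
$(f_{N,t},q,l)$ with probability $2^{-k(t+1)}$.
\end{lemma}

\begin{proof}
If $t=0$ then $q=0$, and if $N=0$ then $q\leq(k+1)l$.
In these cases Lemma~\ref{End} applies.
Otherwise we use induction on $t$.

Carole plays one stage.
If the strategy stops earlier, we prolong it by dummy questions about $\xi_1$,
whose answers are ignored.
So the stage has $q_1\leq q+a=O(m)$ questions.
From $W$ we shall compute a \emph{desired} vector of flags, which determines
$N'$, and an allowance $e\leq l$ for the lies in the stage, such that
\begin{equation}\label{drop}
U(N,l)-U(N',l-e)\leq q_1+2\eta m.
\end{equation}

If $l<\eta n_0$, Carole uses $p=0$.
The desired vector is zero and $e=0$.
The left side of~(\ref{drop}) is $m$, and $q_1\geq a=m-o(m)$.

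If $l\geq\eta n_0$, let $\lambda=\lambda(Nm,l)$, $c=c(\lambda)$ and
$v=v(\lambda)$.
Carole uses $p=(1-\theta(\lambda))/2$.
Here $\lambda$ is bounded independently of $m$, so $p\in[p_0,\frac15]$ for a
constant $p_0>0$.
By Lemma~\ref{Convex},
$$a(1-\lambda p)=\frac mc-o(m)=(\lambda-k+1)\frac{vm}\lambda-o(m).$$
Among the indices $2,\ldots,k$ let $i$ be one which has received the fewest
questions in the stage, and let $b$ be their number.
Then $q_1\geq a+(k-1)b$.

\begin{itemize}
\item
If $b\geq vm/\lambda$, the desired vector is zero, so $N'=N-1$.
We put $e=\lfloor pa+m^{0.6}\rfloor$.
Then $q_1-\lambda e\geq vm-o(m)$.
\item
If $b<vm/\lambda$, the desired vector has $F_i=1$ and all other flags zero, so
$N'=N$.
We put $e=\lfloor pa+m^{0.6}\rfloor+b$.
Then $q_1-\lambda e\geq(\lambda-k+1)(vm/\lambda-b)-o(m)\geq-o(m)$.
\end{itemize}

Both $pa$ and $vm/\lambda$ are less than $\frac34m$, so $e\leq2m\leq l$.
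In both cases $v(N-N')m+\lambda e\leq q_1+o(m)$, and~(\ref{smooth})
gives~(\ref{drop}).

After the stage at most $q'=\max(0,q-q_1)$ questions remain.
By~(\ref{drop}) and $q_1\geq m/2$, the numbers $N'$, $t-1$, $l-e$ and $q'$
satisfy the assumptions of the lemma.
Since $W$ is independent of $F$, the actual flags are the desired ones with
probability $2^{1-k}$.
When this happens Carole has lied at most $e$ times, apart from an event of
probability $o(1)$.

In this case she computes the laws of the $\xi_i$ given $(W,F,z,\sigma)$.
They depend on the strategy only through the questions already asked.
In each law she replaces the marginal law of the next argument by the uniform
one.
She keeps the conditional law of the rest of $\xi_i$, and chooses it arbitrarily
where it is undefined.
The result is a fair input for $f_{N',t-1}$, and she continues by the rule which
the induction hypothesis gives for it.
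By Lemma~\ref{Stage} this change of laws alters the total probability of her
success by $o(1)$.
A wrong value of $f_{N',t-1}$ makes the value of $f_{N,t}$ wrong.
Hence she succeeds with probability at least
$$2^{1-k}\cdot2^{-kt}-o(1)\geq2^{-k(t+1)}.$$
\end{proof}

For a given $n$ take the largest $m$ for which the semi-static tree for
$f=f_{N_0,t_0}$ has depth at most $n$.
Then $n_0=n-O(\sqrt n)$ and $n_0\leq n$.
Apply Lemma~\ref{Induction} with $N=N_0$, $t=t_0$ and
$l=\lfloor\alpha n_0\rfloor$.
We have $2V(1,\alpha)n_0\leq t_0m\leq(2V(1,\alpha)+1)n_0$.
So Carole wins with probability $\pi=2^{-k(t_0+1)}$ whenever
$$q\leq\bigl(V(1,\alpha)-\omega-2\eta(2V(1,\alpha)+1)-o(1)\bigr)n.$$
For small $\eta$ and large $n$ the right side exceeds $(V(1,\alpha)-\delta)n$.
By averaging, the failure probability is at least $\pi$ on some fixed input.
Theorem~\ref{Lower} is proved.

\subsection{Converting Strategy Tree with Many Rounds}

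We prove Theorem~\ref{Many}.
A processor which speaks often can signal an error almost for free by an
unlikely pattern of bits.
This idea comes from~\cite{GellesHaeupler}.
The other processors are checked periodically, and at any time there are
essentially at most $k-1$ of them.

Put $l=\lfloor\alpha n\rfloor$ and
$$L=\lceil\log(1/\alpha)\rceil,\qquad
S=L+\bigl\lceil\sqrt{(k-1)/\alpha}\,\bigr\rceil,\qquad N=n+(S+1)l.$$
Below each leaf of the strategy tree attach an infinite binary tree of dummy
questions about $x_1$.
Paul keeps a current node, which is initially the root.
An index $i$ is now \emph{wrong} if the path to this node contains a false
answer to a question of the tree about $x_i$, and otherwise it is \emph{right}.

In an \emph{ordinary step} let $i$ be the index asked about in the current node.
Paul tosses a coin and asks a question about $x_i$.
Its true answer is the answer to the question in the node if $i$ is right, and
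it is the coin if $i$ is wrong.
He goes to the son given by Carole's answer.
A \emph{check} of $i$ is the single question ``is $i$ right?''.
After each ordinary step Paul checks every $i$ for which, since its last check
or since the start, one of the following has happened:

\begin{enumerate}
\item[(a)] at least $L$ ordinary steps concerned $i$, and in the last $L$ of
them the answer was equal to the coin;
\item[(b)] at least $S$ ordinary steps were made, and fewer than $L$ of the last
$S$ concerned $i$.
\end{enumerate}

Whenever a check is answered ``no'', Paul \emph{retreats}.
He goes $S+1$ levels up, or to the root if it is closer, abandons the pending
checks, and starts checking all $k$ indices.
He stops after $N$ ordinary steps and announces the label of the original leaf
on the path to the current node.

Let $\nu$ be the number of retreats so far.
Let $b$ be the number of arcs of the current path from the first false answer
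on.
We claim that $\nu+\lceil b/(S+1)\rceil$ never exceeds the number of lies.
It is zero before the first lie.
Consider the period which starts with a lie and ends just before the next one.
A retreat caused by a true answer does not increase our quantity.
After any retreat in the period, no ordinary step is made until $b=0$, and then
$b$ stays zero.
So if the lie itself causes a retreat, the quantity grows by at most $1$.
Otherwise $b$ can grow only before the first retreat of the period, and only if
some $i$ is wrong just after the lie.
By (a) and (b) a check of this $i$ becomes due within $S$ further ordinary
steps, and a retreat follows.
Counting the step of the lie, $b$ grows by at most $S+1$.
The claim follows.

Hence at the end the true part of the path has length at least
$N-(S+1)\nu-b\geq n$, and Paul's answer is correct.
It remains to count the checks.

At most $kl$ checks are caused by retreats.
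A check of type (b) of an index $i$ is preceded by $S$ ordinary steps, more than
$S-L$ of which concern other indices.
For a fixed $i$ these windows are disjoint.
Each ordinary step is thus counted for at most $k-1$ indices, so there are at
most $(k-1)N/(S-L)\leq\sqrt{(k-1)\alpha}\,N$ checks of type (b).

Each check of type (a) has its own run of $L$ answers.
At most $l$ of these runs contain a lie.
In a run without a lie the index is right throughout or wrong throughout.
If it is wrong, then the check gives a lie or a retreat, which happens at most
$2l$ times.
If it is right, then $L$ consecutive coins for this index are equal to the true
answers in the corresponding nodes.
For each index these coincidences are independent fair bits, whatever Carole
does, because each coin is tossed after the node is determined.
In $N$ fair bits the number of windows of $L$ ones has mean at most $\alpha N$
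and variance at most $2LN$.
By Chebyshev's inequality there are at most $2k\alpha N$ such runs in total,
with probability tending to $1$.

So with probability tending to $1$ the number of questions is at most
$$N\bigl(1+\sqrt{(k-1)\alpha}+2k\alpha\bigr)+(k+3)l,$$
and Paul gives up if he would exceed it.
Since $N\leq\bigl(1+\sqrt{(k-1)\alpha}+(L+2)\alpha\bigr)n$, this proves
Theorem~\ref{Many}.

\section{Conclusions}

For long messages the rate of the generalized Ulam's game is now known for every
fraction of lies.
It differs from the rate of the classical game in two places, the factor
$1-(k-1)/\lambda$ and the constraint $\lambda\geq k+1$.
Up to an arbitrarily small loss, the worst case is already reached by
semi-static trees with a bounded number of rounds.

For trees with $\Theta(n)$ rounds we have determined less, namely the threshold
and, with public coins, the coefficient of $\sqrt\varepsilon$.
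Formula~(\ref{capacity}) remains an upper bound for this class.
We do not know whether it is attained there, or whether the coins in
Theorem~\ref{Many} are necessary.

Our constructions rely on feedback.
The bound of Theorem~\ref{Lower} also holds without feedback when the order of
senders is fixed, since feedback can be ignored.
It does not cover processors which share a secret, or models in which they may
disagree about who sends.
A natural next question is how much of the rate $R_k(\varepsilon)$ survives when
feedback is removed, which is the purpose of the tree code in~\cite{Peczarski}.

\end{document}
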